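# Cancellation in Linear Causal Diagrams: A Complete Criterion for One Additional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram determines which conditional independencies hold for all parameter values. It does not tell us what follows when a further independence is known, for instance from the design of a study. We answer this question for acyclic linear Gaussian models. We factor every minor of the covariance matrix into irreducible polynomials, and use the factors to describe all parameter values at which a partial correlation vanishes. This gives a sound and complete graphical criterion, testable in linear time, for the conditional independencies implied by a diagram together with one additional conditional independence of two variables. The same criterion decides whether that independence makes a covariate adjustment valid, for covariate sets without descendants of mediators or of the outcome. With two additional independencies, the implication problem is coNP-hard.

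## 1 Introduction and Motivation

An open biasing path need not produce bias. Suppose that age ($C$) affects an exposure $X$ and an outcome $Y$, and that we recruit subjects so that exposure is unrelated to age. Let $S$ describe recruitment, and let $I$ be a second cause of the exposure:

$$I\to X\to Y,\qquad X\leftarrow C\to Y,\qquad X\to S\leftarrow C. \tag{1}$$

By design, $X$ and $C$ are independent given $S$, although they are $d$-connected. As a result, we need not adjust for $C$. If we adjust for the seemingly harmless $I$, however, the bias can return. Such effects are familiar from matched studies [6, 11], but $d$-separation cannot derive them, because they rest on an exact cancellation between paths.

Bias can even cancel when there is only one biasing path. Consider adjustment for $S$ in the linear model

$$X\to Y,\qquad X\leftarrow C\to A\to Y,\qquad A\to S,\qquad A\leftarrow U\to S. \tag{2}$$

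With edge coefficients $\lambda$ and error variances $\omega$, the bias is a positive multiple of

$$\lambda_{CX}\cdot\lambda_{CA}\cdot\lambda_{AY}\cdot\bigl(\omega_S+\lambda_{US}\,\omega_U(\lambda_{US}+\lambda_{UA}\lambda_{AS})\bigr).$$

The first three factors trace the biasing path. The last can vanish as well, although none of its edges lies on a biasing path.

In this paper we determine all such factors, for every acyclic linear Gaussian model. They list the ways in which an independence can come about, and comparing two lists tells us whether one independence implies another.

## 2 Contributions

Textor and Liśkiewicz [14] locate bias in a diagram by a linear-time computation of bottlenecks. They set aside the Bayes-Ball algorithm [9] because it also marks edges that occur only on non-simple walks. Example (2) shows that these edges matter for cancellation. We therefore compute bottlenecks in the state graph of Bayes-Ball. Section 4 develops the resulting criteria, and Section 5 gives the algorithms. We address two problems.

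*(1) Finding all cancellations.* Trek separation [13], which extends the choke points of the tetrad representation theorem [12], decides whether a covariance minor is identically zero. Theorem 4.1 gives the irreducible factors of every minor that is not. It is an analogue of Frobenius' theorem on matrices with distinct indeterminate entries [4] and of Murota's extension to mixed matrices [7]. Those results do not apply directly, since an edge coefficient can occur twice in our matrices. Theorem 4.5 then describes the real zero set of every partial covariance. Earlier work factors partial covariances in singly connected diagrams [8] and studies the singularities of their zero sets [5].

*(2) Reasoning from a known cancellation.* Drton et al. [3] posed the implication problem for a Gaussian DAG model with one additional independence. They characterized when the result is again graphical, and treated an approximate version of the problem. Theorem 4.7 solves the exact problem for every DAG and every additional independence of two variables given a set. To our knowledge, no complete graphical criterion or polynomial-time algorithm was known. As a consequence, the adjustment criteria of [10, 14] extend, in linear Gaussian models, to one known cancellation (Corollary 5.3). Unrestricted Gaussian implication is known to be hard [1]. Theorem 5.5 shows that a DAG and two additional statements already suffice for coNP-hardness.

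## 3 Preliminaries

**Diagrams and models.** Let $G=(V,E)$ be a DAG. Each variable $v$ equals $\sum_{u\to v}\lambda_{uv}u$ plus an independent centered Gaussian error of variance $\omega_v$. The parameter $\theta=(\lambda,\omega)$ ranges over $\Theta=\mathbb R^E\times(0,\infty)^V$. In particular, coefficients may be zero. Latent variables are ordinary vertices. Every vertex is its own ancestor and descendant.

Let $B$ have entries $B_{vv}=1$ and $B_{vu}=-\lambda_{uv}$ for $u\to v$, and zeros elsewhere. The covariance matrix is $\Sigma=B^{-1}\Omega B^{-\top}$, where $\Omega=\operatorname{diag}(\omega)$. The *total effect* $\tau_{uv}=(B^{-1})_{vu}$ is the sum, over directed paths from $u$ to $v$, of the products of their coefficients.

**Statements.** A *statement* $s=(X,Y\mid Z)$ consists of two distinct vertices and a set $Z\subseteq V\setminus\{X,Y\}$. It *holds* at $\theta$ if $X$ and $Y$ are independent given $Z$, that is, if the polynomial

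$$f_s=\det\Sigma_{XZ,YZ}=\operatorname{cov}(X,Y\mid Z)\,\det\Sigma_{Z,Z}$$

vanishes at $\theta$. We say that $s$ *implies* $t$ if $t$ holds at every $\theta\in\Theta$ at which $s$ holds.

**Blocks.** A *transversal* of a square matrix is a set of nonzero entries, one in each row and column. A matrix is *fully indecomposable* if it has a transversal, and still has one after any one row and any one column are deleted. Every nonzero entry then lies on a transversal. If the size is at least two, every row and column has at least two nonzero entries.

We use the following standard fact [2, Section 4.2]. The rows and columns of a matrix with a transversal split uniquely into fully indecomposable submatrices whose union contains all transversals. These are its *blocks*, and its determinant is, up to sign, the product of theirs. After a transversal is permuted to the diagonal, the blocks are the strong components of the digraph of nonzero entries.

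**Definition 3.1** (Port Matrix). Give each vertex a *head port* $v^\circ$ and a *tail port* $v$. The *port matrix*, indexed by the head ports and then the tail ports, is

$$M=\begin{pmatrix}\Omega&B\\B^\top&0\end{pmatrix}.$$

Thus $\omega_v$ is at position $(v^\circ,v^\circ)$, the constant $1$ is at $(v^\circ,v)$ and $(v,v^\circ)$, and $-\lambda_{uv}$ is at $(v^\circ,u)$ and $(u,v^\circ)$. This is a matrix form of the doubled network used for trek separation [13].

A block of a submatrix of $M$ is *trivial* if it is the single entry $1$. It is *symmetric* if its row and column sets coincide. All other blocks are *asymmetric*.

**Definition 3.2** (State Graph). The digraph $D_Z$ has two *states* $v^\uparrow,v^\downarrow$ for each $v\notin Z$, and one state $z^\uparrow=z^\downarrow$ for each $z\in Z$. Its arcs are $v^\uparrow\to v^\downarrow$ for $v\notin Z$, and $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$ for each edge $u\to v$ with $u\notin Z$. Each state has an entry port and an exit port:

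| State | Entry | Exit |
|---|---|---|
| $v^\downarrow$, $v\notin Z$ | $v^\circ$ | $v$ |
| $v^\uparrow$, $v\notin Z$ | $v$ | $v^\circ$ |
| $z\in Z$ | $z^\circ$ | $z^\circ$ |

The *mirror* $\bar p$ of a state $p$ exchanges $\uparrow$ and $\downarrow$. Mirroring reverses arcs and exchanges entries with exits. Since $G$ is acyclic, every cycle of $D_Z$ contains a state of $Z$.

We call $(X,Y\mid Z)$ *open* if $D_Z$ has a path from $X^\uparrow$ to $Y^\downarrow$. This is equivalent to $d$-connection [9].

## 4 Criteria for Cancellation and Implication

We first factor arbitrary minors. We then describe the factors of a partial covariance graphically, and finally compare the factors of two statements.

### 4.1 The Irreducible Factors of a Covariance Minor

**Theorem 4.1** (Factorization). *Let $I,J\subseteq V$ have equal size. Delete from $M$ the rows of the tail ports $I$ and the columns of the tail ports $J$. If the result has no transversal, then $\det\Sigma_{I,J}=0$. Otherwise $\det\Sigma_{I,J}$ is, up to sign, the product of the determinants of the nontrivial blocks, and each of these is irreducible over $\mathbb C$.*

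The proof uses the following lemma.

**Lemma 4.2.** *If a square submatrix $N$ of $M$ has a transversal, then $\det N\ne0$, and every variable on that transversal occurs in $\det N$.*

*Proof.* Let the transversal use the entries $\omega_v$ with $v\in S$. View $\det N$ as a polynomial in $\omega$. The coefficient of $\prod_{v\in S}\omega_v$ is, up to sign, a minor of $B$ times a minor of $B^\top$. The rest of the transversal gives a transversal of each minor. Within one such minor, different transversals give different monomials, since the $\lambda$-entries used determine the remaining entries. Hence both minors are nonzero and contain the variables on their transversals. The same is true of their product. $\square$

We also need a grading. For a vertex $v$, give $\omega_v$ weight $2$, the coefficients of edges into $v$ weight $1$, those of edges out of $v$ weight $-1$, and all other variables weight $0$. Let $a_N(i)\in\{0,1,2\}$ count the occurrences of port $i$ as a row or column of $N$. Every term of $\det N$ has weight

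$$a_N(v^\circ)-a_N(v). \tag{3}$$

So $\det N$ is homogeneous, and therefore so is each of its factors.

*Proof (of Theorem 4.1).* We have $\det M=\pm1$ and

$$M^{-1}=\begin{pmatrix}0&B^{-\top}\\B^{-1}&-\Sigma\end{pmatrix}.$$

Jacobi's identity for complementary minors gives everything except irreducibility.

Let $N$ be a nontrivial block and $F=\det N$. If $N$ has size one, $F$ is a variable up to sign. Otherwise, by Lemma 4.2, all cofactors of $N$ are nonzero, and so are all entries of $N^{-1}$.

Call a variable *single* if it occupies exactly one entry of $N$. Then $F$ has degree one in it, so it occurs in exactly one irreducible factor, and that factor is not repeated. For distinct single variables $x,y$ at positions $(i,j)$ and $(k,l)$,

$$\partial_y\bigl(\partial_xF/F\bigr)=\pm(N^{-1})_{jk}(N^{-1})_{li}\ne0 .$$

The left side would vanish if $x$ and $y$ belonged to different factors. Thus all single variables belong to the same irreducible factor.

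It remains to exclude an irreducible factor $h$ without single variables. Such an $h$ involves only coefficients that occur twice in $N$. Among them choose $\lambda_{uv}$ with $v$ last in a topological order. Then $h$ contains neither $\omega_v$ nor the coefficient of an edge out of $v$. By homogeneity, every monomial of $h$ contains the coefficient of an edge into $v$. Hence $F$ vanishes when all these coefficients are zero.

However, since $\lambda_{uv}$ occurs twice, $N$ has both the row and the column $v^\circ$. The coefficient of $\omega_v$ in $F$ is a nonzero cofactor. It involves no edge into $v$, because these edges occur only in that row and column. This is a contradiction. $\square$

### 4.2 Links, Loops and Silent Colliders

Delete the tail ports of $Z$ from the rows and columns of $M$. Label each remaining row by the state that exits there, and each column by the state that enters there. The resulting matrix has diagonal entries $1$ or $\omega_z$, and its nonzero off-diagonal entries are the arcs of $D_Z$.

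For states $p\neq q$, let $M_Z(p,q)$ be this matrix without the column of $p$ and the row of $q$. Its transversals consist of a path from $p$ to $q$, together with disjoint cycles and diagonal entries covering the other states. By Theorem 4.1,

$$f_s=\pm\det M_Z(X^\uparrow,Y^\downarrow).$$

In particular, $f_s\neq 0$ exactly when $s$ is open, and $f_s$ does not involve edges out of $Z$. The *blocks of $s$* are the blocks of this matrix.

**Definition 4.3** (Links and Loops). Let $q$ be reachable from $p$. The *bottlenecks* $p=d_0,\dots,d_k=q$ are the states that lie on every path from $p$ to $q$, in the order in which all these paths visit them. Let $R_i$ be the set of interior states of the walks from $d_{i-1}$ to $d_i$ that visit these two states only at their ends.

The $i$-th *link* is the submatrix with the rows of $R_i\cup\{d_{i-1}\}$ and the columns of $R_i\cup\{d_i\}$. A *loop* is the submatrix on a strong component of $D_Z-\{d_0,\dots,d_k\}$ that meets no $R_i$.

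In example (2), with $X\to Y$ removed, each edge of the biasing path is a link. The last factor of the bias is the loop on $\{A^\uparrow,U^\uparrow,U^\downarrow,S\}$.

**Lemma 4.4.** *The blocks of $M_Z(p,q)$ are its links and loops.*

*Proof.* The sets $R_i$ contain no bottleneck and are pairwise disjoint. Otherwise, splicing walks would give a walk from $p$ to $q$ that misses a bottleneck. Each $R_i$ is a union of strong components of $D_Z-\{d_0,\dots,d_k\}$. So the links and loops partition the rows and columns. The path of a transversal runs through the links, and each of its cycles stays inside one strong component. Hence the links and loops contain all transversals.

Loops are fully indecomposable, being strongly connected with nonzero diagonal. Consider a link from $d$ to $d'$ with interior $R$, and delete the row of a state $a$ and the column of a state $b$. If $a=d$, take a path from $b$ to $d'$ within the link. If $b=d'$, take a path from $d$ to $a$.

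Otherwise, no single state separates $\{d,b\}$ from $\{a,d'\}$ within the link. Indeed, a state of $R$ cannot separate $d$ from $d'$, the state $d$ cannot separate $b$ from $d'$, and $d'$ cannot separate $d$ from $a$. By Menger's theorem there are two disjoint paths between these sets. In each case, diagonal entries complete the paths to a transversal. $\square$

For an open statement $s=(X,Y\mid Z)$, a vertex $c\notin Z$ is a *bottleneck collider* if $d_i=c^\downarrow$ and $d_j=c^\uparrow$ for some $i<j$. It *encloses* the links $i+1,\dots,j$. Note that $i\ge1$ and $j\le k-1$. We call $c$ an *outer collider* if $d_{j+1}\ne\bar d_{i-1}$. It is *silent* at $\theta$ if $\tau_{cz}=0$ for all $z\in Z$.

If $c$ is not outer, then $d_{i-1}$ and $d_{j+1}$ belong to another bottleneck collider. The order $v^\uparrow,v^\downarrow$ is impossible for them, because the arc $v^\uparrow\to v^\downarrow$ would bypass $c^\downarrow$. Thus every enclosed link is enclosed by an outer collider.

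**Theorem 4.5** (All Cancellations). *An open statement holds at $\theta\in\Theta$ if and only if one of its asymmetric blocks is singular at $\theta$, or one of its outer colliders is silent at $\theta$.*

We first note when a symmetric submatrix is singular. If it has head ports $S^\circ$ and tail ports $U$, its determinant is

$$\pm\det\Omega_{S,S}\cdot\det\bigl(B_{S,U}^\top\,\Omega_{S,S}^{-1}\,B_{S,U}\bigr). \tag{4}$$

This vanishes exactly when the columns of $B_{S,U}$ are linearly dependent. It never vanishes if $U\subseteq S$, since $B_{U,U}$ is unitriangular in a topological order.

**Lemma 4.6.** *A bottleneck collider $c$ is silent at $\theta$ if and only if a link that it encloses is singular at $\theta$.*

*Proof.* The matrix $M_Z(c^\downarrow,c^\uparrow)$ is symmetric, with $S=V\setminus\{c\}$ and $U=V\setminus Z$. By (4), it is singular exactly when some $x\neq0$ satisfies $x_Z=0$ and $(Bx)_v=0$ for all $v\ne c$. The second condition makes $x$ a multiple of $(\tau_{cv})_{v\in V}$. So the matrix is singular exactly when $c$ is silent.

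Its links are those enclosed by $c$, so it suffices to show that its loops are never singular. Mirroring preserves the set of paths from $c^\downarrow$ to $c^\uparrow$, and hence their bottlenecks. A loop with a cycle contains a state of $Z$. It therefore meets its mirror image and equals it, and (4) applies with $U\subseteq S$. Any other loop has determinant $1$ or $\omega_z$. $\square$

*Proof (of Theorem 4.5).* The statement holds exactly when one of its blocks is singular. By Lemma 4.6, it suffices to show that a singular symmetric block is an enclosed link. By (4), such a block contains a tail port $c$ but not $c^\circ$. It thus has the row but not the column of $c^\downarrow$, and the column but not the row of $c^\uparrow$. By Lemma 4.4, it is a link from $c^\downarrow$ to $c^\uparrow$. $\square$

### 4.3 A Complete Criterion for Implication

Two blocks *match* if they are equal or transposes of each other, as matrices indexed by ports. This is a graphical condition: they use the same edges and the same exit and entry ports, possibly with exits and entries exchanged.

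For the application to adjustment, we allow the conclusion $t$ to refer to a subdiagram $G'$. We then evaluate $t$ at $\theta$ with the coefficients of the missing edges replaced by zero. The ordinary implication problem is the case $G'=G$.

**Theorem 4.7** (Implication Criterion). *Let $s=(X,Y\mid Z)$ be open in $G$. Let $t=(X',Y'\mid W)$ be open in a diagram $G'$ obtained from $G$ by deleting edges whose heads are not ancestors of $W$. Then $s$ implies $t$ if and only if*

1. *every asymmetric block of $s$ matches a block of $t$, and*
2. *every directed path from an outer collider of $s$ to $W$, including a path of length zero, contains a vertex of $Z$.*

The remaining cases are immediate. A statement that is not open always holds. It is therefore implied by every statement, and implies no open one.

We prove the theorem using three lemmata.

**Lemma 4.8.** *Let $N$ be an asymmetric block, and let $g$ be a real polynomial not divisible by $\det N$. Then some $\theta\in\Theta$ has $\det N=0$ and $g\ne0$.*

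*Proof.* Every row of $N$ contains a variable. If every coefficient in $N$ occurred twice, every row port would also be a column port, and $N$ would be symmetric. So some coefficient $\lambda$ is single, and $\det N=F_1\lambda+F_0$ with $F_0,F_1$ free of $\lambda$ and $F_1\ne0$.

Substitute $\lambda=-F_0/F_1$ in $g$. If the result were zero, $\det N$ would divide $F_1^rg$ for some $r$. This is impossible, as $\det N$ is irreducible and divides neither $F_1$ nor $g$. The other parameters range over an open set, so we can choose them to make both $F_1$ and the result nonzero. $\square$

**Lemma 4.9.** *Let $N$ be an asymmetric block of $s$, and let $N'$ be a block of $t$. If their determinants are proportional, then they match.*

*Proof.* By Lemma 4.2, both blocks contain the same variables. These determine $a_N(v^\circ)$: it is $2$ if $\omega_v$ occurs, $1$ if an edge into $v$ occurs but $\omega_v$ does not, and $0$ otherwise. The weight (3) then determines $a_N(v)$. Hence $a_N=a_{N'}$.

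Call a port *lone* if it occurs once. We must show that the lone ports are divided into rows and columns in the same way in both blocks, up to one global exchange.

Join two lone ports if they are the row and column of a nonzero entry of $N$. Joined ports are also on opposite sides in $N'$. For a variable entry, this holds because the variable occurs in $N'$. For an entry $1$, the ports are $v$ and $v^\circ$. If both were rows of $N'$, two states would have their row but not their column in $N'$, contrary to Lemma 4.4. The same argument excludes two columns. So on each connected component of lone ports, $N'$ agrees with $N$ or with $N^\top$.

Call a state *lone* if its row and column both belong to $N$ and both are lone ports. These two ports are joined.

*Case 1: $N$ is a link from $d$ to $d'$ with interior $R$.* A state $p\in R$ is lone exactly when $\bar p\notin R\cup\{d,d'\}$. At most one lone row does not belong to a lone state: the exit of $\bar d$ if $\bar d\in R$, and otherwise possibly the exit of $d$. Likewise there is at most one such column. Call these ports *extra*.

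Let $p$ be a lone state. On a walk through $p$ from $d$ to $d'$ in the link, let $q$ and $q'$ be the nearest states before and after $p$ that are not lone. Suppose that neither the exit of $q$ nor the entry of $q'$ is lone. Then $\bar q\in R\cup\{d'\}$ and $\bar q'\in R\cup\{d\}$. The mirrored segment runs from $\bar q'$ through $\bar p$ to $\bar q$, and its interior avoids $d$ and $d'$. This gives $\bar p\in R$, a contradiction.

So every component contains an extra port. If there is one component, we are done. If there are two, one has a surplus row and the other a surplus column. Transposing only one of them would make $N'$ non-square.

*Case 2: $N$ is a loop on a strong component $C$.* A state $p\in C$ is lone exactly when $\bar p\notin C$. As $N$ is asymmetric, $C$ has a cycle. It thus contains a state of $Z$, which is not lone. Every lone state therefore lies on a walk in $C$ with lone interior and non-lone ends. The mirror of this walk has its ends in $C$ and its interior outside $C$, so it contains a bottleneck. Hence every component contains the ports of some $\bar d_i\in C$.

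If $\bar d_i,\bar d_j\in C$ with $i<j$, take a path in $C$ from $\bar d_j$ to $\bar d_i$. Its mirror is a path from $d_i$ to $d_j$, which runs through links and so avoids $C$. The path therefore consists of lone states, and there is only one component. $\square$

**Lemma 4.10.** *Assume condition 1. Then every outer collider $c$ of $s$ with $c\notin W$ is a bottleneck collider of $t$.*

*Proof.* Let $d_i=c^\downarrow$ and $d_j=c^\uparrow$ in $s$. Link $i$ has $c^\circ$ only as a column, link $j+1$ has it only as a row, and neither has the port $c$. So both are asymmetric. They are not transposes of each other, since $d_{j+1}\neq\bar d_{i-1}$.

They therefore match two different blocks of $t$, one with the column $c^\circ$ and one with the row $c^\circ$. Neither contains the port $c$. By Lemma 4.4, the first is a link ending at $c^\downarrow$, and the second is a link starting at $c^\uparrow$. If $c^\uparrow$ came first in $t$, the arc $c^\uparrow\to c^\downarrow$ would make these bottlenecks consecutive, and the two links would coincide. Hence $c^\downarrow$ comes first. $\square$

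*Proof (of Theorem 4.7).* The directed paths into $W$ are the same in $G$ and $G'$. So are the total effects on $W$.

*Sufficiency.* Let $s$ hold at $\theta$, and apply Theorem 4.5. If an asymmetric block is singular, then $t$ holds by condition 1. Otherwise an outer collider $c$ is silent. By condition 2, we can split every directed path from $c$ to $w\in W$ at its last vertex in $Z$. This writes $\tau_{cw}$ as a linear combination of the $\tau_{cz}$, so $\tau_{cw}=0$. Condition 2 also gives $c\notin W$. By Lemma 4.10, $c$ is a silent bottleneck collider of $t$, and $t$ holds by Lemma 4.6.

*Necessity.* Let $s$ imply $t$. By Lemma 4.8, the determinant of each asymmetric block of $s$ divides $f_t$. Theorem 4.1 and Lemma 4.9 give condition 1.

Suppose that a directed path $Q$ from an outer collider $c$ to $W$ avoids $Z$. We may end $Q$ at its first vertex in $W$. We construct a subdiagram of $G'$ in which $t$ is open and $c$ has no descendant in $Z$. At generic parameters of this subdiagram, $t$ fails while $c$ is silent for $s$, which is a contradiction.

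If $c\in W$, delete the edges out of $c$. Otherwise, by Lemma 4.10, a path from $X'^\uparrow$ to $Y'^\downarrow$ in $D_W$ has an initial part $P_1$ ending at $c^\downarrow$ and a disjoint final part $P_2$ starting at $c^\uparrow$. Keep only the edges used by $P_1$, $P_2$ and $Q$. Going down $Q$ and back up joins $P_1$ to $P_2$, so $t$ stays open.

Neither $P_1$ nor $P_2$ uses an edge out of $c$. Nor do they contain a state of another vertex of $Q$. From such a state on $P_1$, we could reach $c^\uparrow$ along $Q$ and bypass $c^\downarrow$. Such a state on $P_2$ could be reached from $c^\downarrow$ along $Q$, bypassing $c^\uparrow$. Thus the only descendants of $c$ in the subdiagram are the vertices of $Q$. $\square$

The same lemmata describe a generic cancellation.

**Corollary 4.11.** *For every asymmetric block $N$ of an open statement, there is a $\theta\in\Theta$ at which the open statements that hold are exactly those with a block matching $N$.*

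*Proof.* Apply Lemma 4.8 to the product of the $f_t$ over all other open statements $t$. By Theorem 4.1 and Lemma 4.9, $\det N$ does not divide this product. $\square$

## 5 Algorithmic Applications

### 5.1 Testing Implications and Adjustments

**Problem 5.1** (TEST-IMPLICATION).

**Input** A DAG and two statements $s,t$.

**Output** Whether $s$ implies $t$ in the linear Gaussian model of the DAG.

**Theorem 5.2** (Implication in linear time). *The problem* TEST-IMPLICATION *can be solved in time $O(|V|+|E|)$. The same bound holds when $t$ refers to a subdiagram as in Theorem 4.7.*

*Proof.* For each statement, search its state graph for a path. This settles the cases in which a statement is not open. Otherwise the path gives a transversal, and one computation of strong components gives the blocks. The bottlenecks are the two ends and the states whose row and column lie in different blocks. Their order along the path gives the outer colliders.

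Label each row and column of $t$ with its block. A block of $s$ has at most two candidates for a match, found by looking up one of its row ports as a row and as a column. Each comparison takes time linear in the number of nonzero entries of that block. Finally, one backward search from $W\setminus Z$ in $G-Z$ decides condition 2. $\square$

Now let $X$ be an exposure and $Y$ an outcome. Call $W\subseteq V\setminus\{X,Y\}$ an *adjustment given $s$* if, whenever $s$ holds, the coefficient of $X$ in the regression of $Y$ on $X$ and $W$ equals $\tau_{XY}$. Here $s$ may concern any two vertices. The *proper back-door graph* $G'$ is obtained by deleting the first edge of every directed path from $X$ to $Y$ [15].

**Corollary 5.3** (Adjustment with a known cancellation). *Let $s$ be open. Suppose that $W$ contains no descendant of a vertex other than $X$ on a directed path from $X$ to $Y$. Then $W$ is an adjustment given $s$ if and only if $t=(X,Y\mid W)$ is not open in $G'$, or $s$ and $t$ satisfy the two conditions of Theorem 4.7. This can be tested in linear time.*

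*Proof.* Passing from $G$ to $G'$ with the same errors leaves $X$ and $W$ unchanged, and replaces $Y$ by $Y-\tau_{XY}X$. The bias is therefore $\operatorname{cov}_{G'}(X,Y\mid W)/\operatorname{var}(X\mid W)$. No deleted edge has its head among the ancestors of $W$, so Theorems 4.7 and 5.2 apply. $\square$

Consider example (1), idealizing recruitment as conditioning on a Gaussian variable $S$. The statement $(X,C\mid S)$ has no outer collider. Its only asymmetric block is the link from $X^\uparrow$ to $C^\uparrow$, with determinant

$$\pm\bigl(\lambda_{CX}\,\omega_S-(\omega_X+\lambda_{IX}^2\omega_I)\,\lambda_{XS}\lambda_{CS}\bigr).$$

In $G'$ this is also a link of $(X,Y\mid S)$, but not of $(X,Y\mid\{S,I\})$. So $\{S\}$ is an adjustment given the design, and $\{S,I\}$ is not.

### 5.2 Deciding Whether Cancellation Is Possible

If every drawn edge is believed to have a nonzero coefficient, we may ask whether $d$-connection guarantees dependence. For a vertex $c$, let $K_c$ be the smallest superset of $Z$ that is closed under the following rule: if $v\ne c$ and exactly one vertex among $v$ and its parents lies outside the set, add that vertex.

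**Theorem 5.4** (Guaranteed dependence). *An open statement $(X,Y\mid Z)$ fails at every $\theta\in\Theta$ whose coefficients are all nonzero if and only if all its asymmetric blocks have size one and $c\in K_c$ for every outer collider $c$. This can be tested in polynomial time.*

*Proof.* We use Theorem 4.5. An asymmetric block of size one is a coefficient, up to sign. A larger one has an irreducible determinant in at least two variables. By Lemma 4.8 with $g=\prod_e\lambda_e$, it is singular at some point with nonzero coefficients.

Suppose that $c$ is silent and all coefficients are nonzero. The equations $\tau_{cv}=\sum_{u\to v}\lambda_{uv}\tau_{cu}$, for $v\neq c$, show that $\{v:\tau_{cv}=0\}$ is closed under the rule. It contains $Z$ but not $c$, so $c\notin K_c$.

Conversely, let $c\notin K_c$, and let $x$ be the indicator vector of $V\setminus K_c$. For each $v\ne c$, the vector $x$ is nonzero on none or on at least two of $v$ and its parents. We can therefore choose nonzero coefficients into $v$ with $(Bx)_v=0$. Then $x=(\tau_{cv})_{v\in V}$, and $c$ is silent. $\square$

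### 5.3 Two Additional Independencies

**Theorem 5.5** (Two premises are hard). *Given a DAG and statements $s_1,s_2,t$, it is coNP-hard to decide whether $t$ holds at every $\theta\in\Theta$ at which $s_1$ and $s_2$ hold.*

*Proof.* Take a 3-CNF formula with variables $x_1,\dots,x_n$ and clauses $1,\dots,m$. Start with the edges

$$X\to c,\qquad Y\to h\to c,\qquad c\to h'\to T,\qquad Y\to T,$$

$$c\to z_0\to y_0,\qquad Y\to y_m,\qquad c\to g_0,\qquad g_n\to z_0 .$$

For each occurrence $o$ of a literal in clause $j$, add

$$y_{j-1}\leftarrow u_o\to z_o\to y_j .$$

For each $i$ and each truth value $b$, add a directed *route* from $g_{i-1}$ to $g_i$ through the vertices $u_o$ of those occurrences of $x_i$ that are false when $x_i=b$. Put fresh *spacer* vertices before, between and after these vertices, using one spacer if there are none. The graph is acyclic.

Let $Z$ consist of $z_0$ and all $z_o$. Let $W$ consist of $h$, $h'$, all $g_i$, all $y_j$ and all spacers. Set

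$$s_1=(X,Y\mid Z),\qquad s_2=(Y,T\mid\emptyset),\qquad t=(X,T\mid W).$$

The vertices $X$ and $Y$ have no parents and reach $Z$ only through $c$. With $\tau=(\tau_{cz})_{z\in Z}$, we get

$$\operatorname{cov}(X,Y\mid Z)=-\omega_X\omega_Y\,\lambda_{Xc}\lambda_{Yh}\lambda_{hc}\;\tau^\top\Sigma_{Z,Z}^{-1}\tau,$$

$$\operatorname{cov}(Y,T)=\omega_Y\bigl(\lambda_{YT}+\lambda_{Yh}\lambda_{hc}\lambda_{ch'}\lambda_{h'T}\bigr).$$

We show that the implication fails exactly when the formula is satisfiable.

Suppose that $s_1$ and $s_2$ hold and $t$ fails. Then $X$ and $T$ are connected by edges with nonzero coefficients and tails outside $W$. This forces $\lambda_{Xc},\lambda_{cz_0},\lambda_{YT}\ne0$, and $\lambda_{u_oz_o}\ne0$ for some occurrence $o$ in every clause. Now $s_2$ gives $\lambda_{Yh}\lambda_{hc}\ne0$, and then $s_1$ gives $\tau=0$.

Since $\tau_{cz_0}=\lambda_{cz_0}+\tau_{cg_n}\lambda_{g_nz_0}$, we have $\tau_{cg_n}\ne0$. So every $\tau_{cg_i}$ is nonzero, and for each $i$ one of the two routes has only nonzero coefficients. Give $x_i$ the truth value of such a route. Every false occurrence $o$ then has $\tau_{cu_o}\neq0$. As $\tau_{cz_o}=\tau_{cu_o}\lambda_{u_oz_o}=0$, it has $\lambda_{u_oz_o}=0$. Hence every clause contains a true occurrence.

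Conversely, take a satisfying assignment. Set to zero the coefficients on the routes of the opposite truth values, and the coefficients $\lambda_{u_oz_o}$ of the false occurrences. Then $\tau_{cz_o}=0$ for all $o$. The statement $t$ remains open, along a path through one true occurrence of each clause. Choose the remaining parameters nonzero and with $f_t\ne0$.

Finally, reset $\lambda_{g_nz_0}$ and $\lambda_{h'T}$ so that $\tau_{cz_0}=0$ and $\operatorname{cov}(Y,T)=0$. Both edges have their tails in $W$, so $f_t$ does not change. Now $s_1$ and $s_2$ hold and $t$ fails. $\square$

The same reduction works with the single premise that $X$ is independent of the whole set $Z$, since this premise says $\lambda_{Xc}\tau=0$. Unless P = NP, Theorem 5.2 therefore extends neither to two premises nor to a premise about sets of variables.

## 6 Conclusion

In an acyclic linear Gaussian model, the irreducible factors of a partial covariance are the nontrivial links and loops of its Bayes-Ball state graph. They determine all parameter values at which the partial covariance vanishes. They also determine, in linear time per query, what follows from one known independence of two variables. Two such independencies make the problem coNP-hard.

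The Gaussian counterexamples show that our criterion is also necessary for implication over all distributions that factorize according to the diagram. We have not shown sufficiency in that setting, and a complete nonparametric criterion remains to be found.
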